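# The Minimax Regret of Markov Decision Processes with Adversarial and Unobserved Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner in a Markov decision process whose transition models and loss functions are changed by an adversary in every round. The models mix uniformly with mixing time $\tau$. There are no resets, and the learner sees only its own states and losses. We determine the minimax regret against stationary policies up to logarithmic factors. Over $T$ rounds, with state space $\mathcal X$ of size between $200\log T$ and $T$ and action space $\mathcal A$, it is
$$T\,\big(|\mathcal X|/T\big)^{1/(3+\tau\ln|\mathcal A|)} .$$
Thus the mixing time and the number of actions enter the exponent of $T$, whereas with observed models they only multiply $\sqrt T$. The main step is a construction by which a mixing environment penalizes any learner for changing its policy, even between visits to a state that are many mixing times apart. The same construction shows that regret $\mathrm{poly}(|\mathcal X|)\,T^{1-\delta}$ is unattainable in polynomial time unless $\mathsf{NP}=\mathsf{RP}$, for every fixed $\tau>0$ and two actions.

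## 1 Notation

The state space $\mathcal X$ and the action space $\mathcal A$ are finite, and $|\mathcal A|\ge2$. A policy $\pi$ plays action $a$ in state $x$ with probability $\pi(a|x)$. A transition model $m$ assigns a distribution $m(\cdot|x,a)$ over $\mathcal X$ to each state-action pair, and $P(\pi,m)$ is the transition matrix that $\pi$ and $m$ induce. Loss functions map $\mathcal X\times\mathcal A$ to $[0,1]$.

We write $[k]=\{1,\dots,k\}$, $\oplus$ for addition modulo 2, $\mathbb I\{\cdot\}$ for an indicator and $\langle\cdot,\cdot\rangle$ for the inner product. The logarithms $\log$ and $\ln$ are binary and natural, respectively, and the horizon satisfies $T\ge2$. For a mixing time $\tau>0$ we set
$$\gamma=e^{-1/\tau},\qquad \kappa=\tau\ln|\mathcal A|,\qquad\text{so that}\quad |\mathcal A|=\gamma^{-\kappa}.$$

## 2 Introduction

An adversary fixes models $m_1,\dots,m_T$ and loss functions $\ell_1,\dots,\ell_T$. In round $t$ a learner sees the state $x_t$, plays $a_t$, pays $\ell_t(x_t,a_t)$ and moves to $x_{t+1}\sim m_t(\cdot|x_t,a_t)$. It is compared with the best policy in a class $\Pi$, each policy being evaluated along its own trajectory. Abbasi-Yadkori, Bartlett and Szepesvári (2013a) proved that regret of order $\sqrt{T\ln|\Pi|}$ is achievable when the models mix uniformly. Their learner is handed $m_t$ and $\ell_t$ after every round, and it enumerates $\Pi$. We study the reinforcement learning version of this game, in which the learner sees only its own trajectory.

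We show that about $|\mathcal X|\,\epsilon^{-(3+\kappa)}$ rounds are necessary and sufficient for average regret $\epsilon$ against all policies. The lower bound holds for every learner, even if the loss function is fixed and known. We also show that, under the randomized exponential time hypothesis, time exponential in $|\mathcal X|$ is unavoidable.

Even-Dar et al. (2009) and Neu et al. (2010) treat a fixed, known model. The bounds of Yu and Mannor (2009) and Jin et al. (2023) allow the model to change, but they grow with the amount of change and can be linear in $T$. The batching method of Arora et al. (2012), with one arm per policy, applies to our game. It gives regret of order $|\Pi|^{1/3}T^{2/3}$, which is exponential in $|\mathcal X|$.

In episodic problems with hidden adversarial models, Tian et al. (2021) and Liu et al. (2022) prove lower bounds that are exponential in the episode length. Wang et al. (2026) and Schlisselberg et al. (2026) give matching upper and lower bounds. In those problems a reset lets the learner change its policy for free, and the regret grows as the square root of the number of episodes. We know of no earlier characterization of the game without resets.

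Two known mechanisms give smaller exponents than $3+\kappa$. Hu and Wager (2023) show that evaluating a policy in a mixing partially observed process, from uniformly random actions, takes $\epsilon^{-(2+\kappa)}$ rounds. Dekel et al. (2014) show that bandits with switching costs take $\epsilon^{-3}$ rounds. These effects do not combine directly, because a mixing environment remembers an action for $w$ rounds only with probability $\gamma^w$. Switching costs that fade in this way resemble the movement costs of Koren et al. (2017), and in Section 5 we prove that they cannot force an exponent above $\max\{3,2+\kappa\}$. To reach $3+\kappa$ we introduce a test in which the learner's own memory does the remembering.

This test also bears on computation. Abbasi-Yadkori et al. (2013a) observed that the hardness argument of Even-Dar et al. (2004) requires the learner to commit to a whole policy, and that it uses models that do not mix. The later reductions from parity learning (Abbasi-Yadkori et al., 2013b) and from satisfiability (Liu et al., 2022) use states that retain information throughout a long episode. Our reduction has arbitrarily fast mixing and makes no assumption about how the learner acts. It applies even when the models are revealed after a delay of $|\mathcal X|$ rounds. It does not cover models that are revealed immediately.

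## 3 Online MDP Problems with Unobserved Transitions

The game is given in Figure 1. The learner knows $\mathcal X$, $\mathcal A$, $\tau$ and $T$, and it may use any randomized function of its observations.

> The adversary fixes $m_1,\ell_1,\dots,m_T,\ell_T$. The initial state is $x_1$.
> For $t=1,\dots,T$:
> 1. The learner sees $x_t$ and plays $a_t$.
> 2. It pays and sees the number $\ell_t(x_t,a_t)$.
> 3. The next state is drawn from $m_t(\cdot|x_t,a_t)$.
>
> **Figure 1:** The game with unobserved transitions.

Let $c_t(\pi)$ be the expected loss in round $t$ when $\pi$ is followed from the start. The expected regret of a learner $A$ against $\pi$ is
$$R_T(A,\pi)=\mathbb E\sum_{t=1}^T\ell_t(x_t,a_t)-\sum_{t=1}^Tc_t(\pi).$$
We use the same mixing condition as Abbasi-Yadkori et al. (2013a).

**Assumption A1 (Uniform Mixing).** For every round $t$, deterministic policy $\pi$, and pair of state distributions $u,u'$,
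$$\|uP(\pi,m_t)-u'P(\pi,m_t)\|_1\le\gamma\|u-u'\|_1 .$$

By convexity, the inequality extends to randomized policies. Define $R_T^*=\inf_A\sup R_T(A,\pi)$, where the supremum runs over all policies $\pi$ and all sequences satisfying A1. Our main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $\tau>0$, $|\mathcal A|\ge2$ and $200\log T\le|\mathcal X|\le T$,*
$$\frac{c\,\gamma^{10}}{(\log T)^{5}}\;\le\;\frac{R_T^*}{T\,(|\mathcal X|/T)^{1/(3+\kappa)}}\;\le\;\frac{10\,(\log T)^{2/3}}{\gamma^{2}} .$$

For $\tau\ge1$ we have $1/e\le\gamma<1$, so the bounds match up to a power of $\log T$, uniformly in all parameters. The upper bound is Corollary 4 and the lower bound is Theorem 5.

### 3.1 A Bandit Algorithm

We use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006). If $\hat c_1,\hat c_2,\dots$ are nonnegative functions on a finite set $\Pi$ and $q_b(\pi)\propto\exp(-\eta\sum_{b'<b}\hat c_{b'}(\pi))$, then every $\pi\in\Pi$ satisfies
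$$\sum_b\big(\langle q_b,\hat c_b\rangle-\hat c_b(\pi)\big)\le\frac{\ln|\Pi|}{\eta}+\frac\eta2\sum_b\langle q_b,\hat c_b^{\,2}\rangle .\tag{1}$$

The algorithm in Figure 2 combines this rule with batching (Arora et al., 2012) and with the partial-history importance weights of Hu and Wager (2023).

> Parameters: integers $1\le k\le B$ and a rate $\eta>0$.
> Divide time into $N=\lfloor T/B\rfloor$ blocks of $B$ rounds, and play arbitrarily after the last block. Let $I_b$ consist of the last $B-k+1$ rounds of block $b$.
> For $b=1,\dots,N$:
> 1. Draw $\pi_b\sim q_b$, and draw $s$ uniformly from $I_b$.
> 2. In rounds $s-k+1,\dots,s$ (the *probe*), play uniformly random actions. Follow $\pi_b$ in the rest of the block.
> 3. For every $\pi$, set $\hat c_b(\pi)=\ell_s(x_s,a_s)\prod_{t=s-k+1}^{s}|\mathcal A|\,\pi(a_t|x_t)$.
>
> **Figure 2:** The Probe-MDP algorithm.

### 3.2 Analysis of the Probe-MDP Algorithm

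**Theorem 2.** *Let $\Pi$ be finite, let $d\ge\max\{1,\ln|\Pi|\}$, and assume A1. For suitable parameters and every $\pi\in\Pi$,*
$$R_T(\text{Probe-MDP},\pi)\le10\,\gamma^{-2}(\log T)^{1/3}\;T\,(d/T)^{1/(3+\kappa)} .$$

Write $\mathbb E_b$ for expectation given the history before block $b$, and let $\bar c_b(\pi)$ be the average of $c_t(\pi)$ over $t\in I_b$.

**Lemma 3.** *Every policy $\pi$ satisfies $|\mathbb E_b\hat c_b(\pi)-\bar c_b(\pi)|\le\gamma^{k-1}$ and $\mathbb E_b\hat c_b(\pi)^2\le|\mathcal A|^k$.*

*Proof.* Condition on $s$ and on the history up to the first state of the probe. The mean of $\hat c_b(\pi)$ is then the expected loss in round $s$ when $\pi$ is followed from that state. After $k-1$ transitions, A1 puts the state distribution within total variation $\gamma^{k-1}$ of the one obtained by following $\pi$ from the start. Averaging over $s$ proves the first claim. The second holds because $0\le\hat c_b(\pi)\le|\mathcal A|^k$ and $\mathbb E_b\hat c_b(\pi)\le1$. ∎

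*Proof of Theorem 2.* In all but $3k$ rounds $t$ of block $b$, the learner has followed $\pi_b$ throughout $t-k+1,\dots,t$. Given $\pi_b$ and $s$, its expected loss in such a round is at most $c_t(\pi_b)+\gamma^{k-1}$. The conditional expected regret in the block is therefore at most
$$|I_b|\big(\langle q_b,\bar c_b\rangle-\bar c_b(\pi)\big)+B\gamma^{k-1}+3k .$$
Sum over blocks, and apply Lemma 3 and (1) with $\eta=\sqrt{2d/(N|\mathcal A|^k)}$. This gives
$$R_T\le\sqrt{2dTB|\mathcal A|^k}+3\gamma^{k-1}T+\frac{3kT}{B}+B .\tag{2}$$

Let $\epsilon=(d/T)^{1/(3+\kappa)}$. The theorem is trivial if $\epsilon>\gamma$. Otherwise $k=\lfloor\tau\ln(1/\epsilon)\rfloor\ge1$ satisfies
$$|\mathcal A|^k\le\epsilon^{-\kappa}\le T,\qquad k\le\log T,\qquad \gamma^{k-1}\le\gamma^{-2}\epsilon .$$
The theorem is also trivial if $k^{1/3}\epsilon>1$. Otherwise take $B=\lceil k^{2/3}/\epsilon\rceil\ge k$. Since $d=T\epsilon^{3+\kappa}$ and $T\ge\epsilon^{-3}$, the four terms of (2) are at most $\epsilon T$ times $2k^{1/3}$, $3\gamma^{-2}$, $3k^{1/3}$ and $2k^{1/3}$, respectively. ∎

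**Corollary 4.** *Under A1, there is a learner whose regret against every policy, randomized or not, is at most $10\gamma^{-2}(\log T)^{2/3}\,T(|\mathcal X|/T)^{1/(3+\kappa)}$.*

*Proof.* Take $d=|\mathcal X|\log T$ and the parameters above. Run the algorithm on the class $\Pi'$ of deterministic rules $a_t=\pi'(x_t,\,t\bmod k)$. Then $\ln|\Pi'|=|\mathcal X|\ln|\mathcal A|^k\le d$. The analysis applies to these rules, since A1 is used one transition at a time.

Given a policy $\pi$, draw the entries $\pi'(x,r)\sim\pi(\cdot|x)$ independently. The rounds of a probe have distinct residues modulo $k$, so $\hat c_b(\pi)$ is the average of $\hat c_b(\pi')$. Hence (1) holds with $\pi$ as comparator, and so does (2). ∎

## 4 Lower Bounds

We prove the following two theorems.

**Theorem 5.** *Let $200\log T\le|\mathcal X|\le T$. There is a loss function $\ell$ with the following property. For every learner $A$, there are models satisfying A1 and a deterministic policy $\pi$ such that, with $\ell_t=\ell$ for all $t$,*
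$$R_T(A,\pi)\ge\frac{c\,\gamma^{10}}{(\log T)^5}\;T\,(|\mathcal X|/T)^{1/(3+\kappa)} ,$$
*where $c>0$ is an absolute constant.*

Some lower bound on $|\mathcal X|$ is needed here, because for fixed $\mathcal X$ batching gives regret of order $T^{2/3}$ against deterministic policies.

**Theorem 6.** *Fix $\tau,\delta>0$ and let $|\mathcal A|=2$. Suppose that, under A1, a learner has regret at most $\mathrm{poly}(|\mathcal X|)\,T^{1-\delta}$ against every deterministic policy.*

1. *If it runs in time $\mathrm{poly}(|\mathcal X|,T)$, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If it runs in time $2^{o(|\mathcal X|)}\mathrm{poly}(T)$, then the randomized exponential time hypothesis is false.*

*Both statements hold even if the loss function is fixed and known and $m_t$ is revealed after round $t+|\mathcal X|$.*

Probe-MDP attains such a regret in time $2^{|\mathcal X|}\mathrm{poly}(|\mathcal X|,T)$, so the second statement is tight up to the constant in the exponent.

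Both proofs rest on one idea. Suppose the learner has just answered $b\in\{0,1\}$ in state $i$, and the adversary holds a secret fair bit $\theta$. If $b\ne\theta$, the next state is $i$ again. If $b=\theta$, play moves on. Much later, state $i$ returns and the learner pays 1 if its answer differs from $\theta$.

A deterministic policy pays $1/2$ on average. A learner that is more likely to keep its answer after the repetition than without it keeps wrong answers more often than right ones, so it pays more. The environment needs only one step of memory, because $\theta$ is written into the sequence of models in advance. Adding these penalties over the number of repetitions gives a telescoping sum, which controls the probability that the learner changes its answer at all.

The purpose is that of the consistency tests in multi-prover proofs (Fortnow et al., 1994): to make an adaptive player behave like a fixed table. Here there is only one player, and it sees every question.

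### 4.1 The Audited Game

Fix integers $k\ge2$ and $n\ge1$. We define a random sequence of models on $8k$ states.

**States.** A state is a triple $(i,z,y)\in[k]\times\{0,1\}^2\times\{0,1\}$. We call $i$ its *label*. The loss is $y$, whatever the action. For $\chi\in\mathcal A^k$, the policy $\pi_\chi$ plays $\chi_i$ in every state with label $i$.

The adversary draws independent uniform *pads* $\psi_t\in\{0,1\}^2$. The two bits of $z_t\oplus\psi_t$ are the *registers* in round $t$. The model $m_t$ may depend on $\psi_t$ and $\psi_{t+1}$, so it can read and set the registers. This way of hiding information is borrowed from Tian et al. (2021). An unused register is set to 0. Unless stated otherwise, the transition into round $t$ sets $y_t$ to a fresh fair coin $\xi_t$.

**Schedule.** Time is divided into intervals $C_1,Z_1,C_2,\dots,Z_n,C_{n+1}$. A *zone* $Z_j$ has $k$ rounds. A *roll call* $C_j$ consists of $k$ triples of rounds, and the rounds of a triple are called *in*, *main* and *out*, in that order. The $i$th main round of a roll call always has label $i$.

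*Link* $j\in[n]$ joins $C_j$ to $C_{j+1}$ and uses register $j\bmod2$.

- Its *free rounds* are the out rounds of $C_j$, the rounds of $Z_j$, and the in rounds of $C_{j+1}$. No round is free for two links.
- A *pattern* $\omega\in[k]^{3k}$ assigns labels to the free rounds.
- Its $2k$ *targets* are the rounds of $Z_j$ and the main rounds of $C_{j+1}$. The *source* of a target with label $i$ is the $i$th main round of $C_j$.
- The link is *consistent* if the action at every target equals the action at its source.

The in rounds of $C_1$ and the out rounds of $C_{n+1}$ have arbitrary fixed labels.

Each link runs one *experiment*, which is either a lock or a test. The experiment displays a pattern. In exactly one transition it also writes an *outcome* $o_j$ into $y$, in place of the fair coin.

**Locks.** A lock consists of a pattern, a key $\alpha\in\mathcal A^{k'}$ with $1\le k'\le k$, and probabilities $p_0,p_1$. It keeps a flag, initially 1, in the link's register. In the transition out of the $i$th round of $Z_j$, for $i\le k'$, the flag stays 1 only if the action is $\alpha_i$ and a coin with success probability $\gamma$ succeeds. The last of these transitions writes an outcome with mean $p_{\text{flag}}$. Given the actions, the outcome has mean
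$$p_0+\gamma^{k'}(p_1-p_0)\,\mathbb I\{\text{the first }k'\text{ actions in }Z_j\text{ form }\alpha\}.\tag{3}$$

**Tests.** A random test of a *base pattern* $\omega$ is drawn as follows. Choose a uniform target $w$, and let $i$ be its label under $\omega$. Let
$$t_0<t_1<\dots<t_g<t_{g+1}=w,$$
where $t_0$ is the source of $w$ and $t_1,\dots,t_g$ are the free rounds of the link strictly between the two. Then $g+1\le2k+2\le3k$, and consecutive terms differ by at most 3. For $0\le r\le g$, let $\omega_r$ be $\omega$ with the labels of $t_1,\dots,t_r$ replaced by $i$. Set $\omega_{g+1}=\omega_g$.

Next choose, uniformly and independently, an index $r\in\{0,\dots,g\}$, a function $\beta:\mathcal A\to\{0,1\}$, and a type, *pair* or *fork*. Write $b_t=\beta(a_t)$.

A bit is sent *with fidelity $f$* if it is kept with probability $f$ and otherwise replaced by a fair coin. Equivalently, it is flipped with probability $(1-f)/2$. Both types of test carry $b_{t_r}$ in the link's register from round $t_r$ to round $t_{r+1}$, with fidelity $\gamma/2$ in each transition. Let $h$ be the bit that arrives, and let $f=(\gamma/2)^{4-(t_{r+1}-t_r)}$.

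- A **pair test** displays $\omega_{r+1}$. The transition out of $t_{r+1}$ writes $h\oplus b_{t_{r+1}}$ with fidelity $f$.
- A **fork test** uses a secret fair bit $\theta_j$, drawn in advance. It displays $\omega_{r+\zeta_j}$, where $\zeta_j=h\oplus\theta_j$. The transition out of $w$ writes $\theta_j\oplus b_w$ with fidelity $f$.

The patterns $\omega_r$ and $\omega_{r+1}$ can differ only in round $t_{r+1}$. Thus a fork test needs $\zeta_j$ only in the transition that produces $h$, and does not have to store it.

**Choice of experiments.** The game is specified by a distribution over locks for each link. We assume that the pattern of the lock has the same law $\mu_0$ for all links. Let $\Gamma(\omega,\cdot)$ be the law of the pattern displayed by a random test of $\omega$, when $\zeta_j$ is an independent fair bit. Define
$$\mu=\sum_{s\ge0}2^{-s-1}\mu_0\Gamma^s,\qquad\text{so that}\qquad\mu=\tfrac12\mu_0+\tfrac12\mu\Gamma .\tag{4}$$
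Independently for each link, the adversary chooses a lock with probability $1/2$. Otherwise it chooses a random test of a base pattern drawn from $\mu$.

The fixed point (4) ensures that patterns produced by tests are themselves tested. Without it, a learner could recognize a test of one label and safely change its answers at the other labels.

The experiments, pads and secret bits determine the models, so the adversary is oblivious. All other coins are tossed inside the transitions.

**Lemma 7.** *Every model of the audited game satisfies A1.*

*Proof.* Only link $j$ acts in a transition out of $Z_j$. If a lock acts there, its coin fails with probability $1-\gamma$, and the next state then does not depend on the current state or action. In any other transition at most two bits are sent, each with fidelity at most $\gamma/2$. With probability at least $1-\gamma$ all of them are replaced by fair coins, with the same consequence.

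Hence $m_t(\cdot|x,a)\ge(1-\gamma)\bar m_t$ for a distribution $\bar m_t$ that does not depend on $(x,a)$. This common part cancels in $(u-u')P(\pi,m_t)$, which gives A1. ∎

### 4.2 Bounding the Cost of Inconsistency

We first describe the game from the learner's side. There, the patterns are drawn in advance and the losses have a long memory. Let $\rho=(\gamma/2)^4$. The *internal coins* of a link are the coins of its lock or the flips of its test. For a link that runs no fork test, let $\zeta_j=\theta_j$ be an unused fair bit.

**Lemma 8.** *For every learner, the variables $z_t$ $(t\ge2)$ and $\zeta_j$ are uniform and mutually independent. They are independent of the experiments, the internal coins, the coins $\xi_t$ and the learner's random seed. The run is a function of all these variables, in which internal coins affect the states only through outcomes. The outcome of a test is*
$$o_j=b_{t_r}\oplus b_{t_{r+1}}\oplus\nu_j\quad(\text{pair}),\qquad o_j=b_{t_r}\oplus b_w\oplus\zeta_j\oplus\nu_j\quad(\text{fork}),\tag{5}$$
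*where $\nu_j$ is a function of the link's internal coins and $\mathbb P(\nu_j=1)=(1-\rho)/2$.*

*Proof.* Fix everything except the pads and secret bits, and order these by first use. The variable $z_t$ is $\psi_t$ plus a function of earlier variables. Likewise, $\zeta_j$ is $\theta_j$ plus a function of earlier variables. So the map $(\psi,\theta)\mapsto(z,\zeta)$ is triangular, hence bijective, and it preserves the uniform distribution. This proves the independence claims.

The labels are determined by the experiments and the $\zeta_j$, and each $y_t$ is either $\xi_t$ or an outcome. Let $\nu_j$ be the parity of the flips in link $j$. The fidelities multiply to $\rho$, so $\nu_j$ has the stated law. Substituting $\theta_j=h\oplus\zeta_j$ gives (5). ∎

Different links write their outcomes in different rounds, and these rounds are determined by the experiments. Thus, over any horizon $T$ that contains the schedule, every player has
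$$\mathbb E\sum_{t=1}^Ty_t=y_1+\frac{T-1-n}{2}+\sum_{j=1}^n\mathbb E\,o_j .\tag{6}$$

Let $E_j$ be the event that link $j$ is inconsistent, and $F_j$ the event that it runs a lock. Put
$$v=\frac14-\frac\rho8,\qquad\lambda=\frac{\rho}{192k^2}.$$

**Lemma 9.** *Every policy $\pi_\chi$ has $\mathbb E[o_j\mathbb I\{F_j^c\}]=v$. Every learner has*
$$\mathbb E[o_j\mathbb I\{F_j^c\}]\ge v+\lambda\,\mathbb P(E_j).$$
*This remains true if each model is revealed after a delay of at least $7k$ rounds.*

*Proof.* The two rounds compared in (5) have the same label, so $\pi_\chi$ gives equal answers in them. Its mean outcome is $(1-\rho)/2$ in a pair test and $1/2$ in a fork test. Each type has probability $1/4$, which gives $v$.

Now consider any learner. Fix all variables of Lemma 8 except the experiment, the internal coins and the bit $\zeta_j$ of link $j$. For a pattern $\omega$, the *reference run* is the run in which link $j$ displays $\omega$ and writes no outcome, leaving the fair coin in place. We follow it to the last target of the link. Let $J(\omega,\xi)$ indicate that link $j$ is inconsistent in this run, and let
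$$D(\omega;s,t)=\mathbb I\{b_s\ne b_t\text{ in the reference run for }\omega\}.$$
Until $o_j$ appears, the true run coincides with the reference run for the displayed pattern.

*Step 1: the tests telescope.* Fix the base pattern $\omega$, the target $w$ and the function $\beta$. By (5), the mean outcomes of the two tests with index $r$ exceed those of $\pi_\chi$ by
$$\rho\,D(\omega_{r+1};t_r,t_{r+1})\quad(\text{pair}),\qquad\frac\rho2\big(D(\omega_r;t_r,w)-D(\omega_{r+1};t_r,w)\big)\quad(\text{fork}).$$
In the reference run for $\omega_{r+1}$, the triangle inequality gives
$$D(\omega_{r+1};t_r,w)\le D(\omega_{r+1};t_r,t_{r+1})+D(\omega_{r+1};t_{r+1},w).$$
So the two excesses add up to at least
$$\frac\rho2\big(D(\omega_r;t_r,w)-D(\omega_{r+1};t_{r+1},w)\big).$$
The sum of these bounds over $r=0,\dots,g$ is $\frac\rho2D(\omega;t_0,w)$, because $\omega_0=\omega$ and $t_{g+1}=w$. There are $2(g+1)\le6k$ equally likely tests, so the mean excess is at least $\rho D(\omega;t_0,w)/(12k)$.

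The actions in the reference run for $\omega$ do not depend on $w$ or $\beta$. If $J(\omega,\xi)=1$, then with probability at least $1/(2k)$ the actions at $w$ and at its source differ. In that case $\beta$ separates them with probability $1/2$. Finally, a test is run with probability $1/2$. Averaging over all variables, with an independent $\omega\sim\mu$, we get
$$\mathbb E[o_j\mathbb I\{F_j^c\}]\ge v+\frac{\rho}{96k^2}\,\mathbb E\,J(\omega,\xi).\tag{7}$$

*Step 2: from the reference run to the true run.* Let $\hat\omega$ be the displayed pattern, and let $s$ be the round in which $o_j$ appears. By Lemma 8 and (4), $\hat\omega$ has law $\mu$. Also, $(\hat\omega,s)$ is independent of $\xi$ and of the other variables fixed above.

Let $\xi'$ be $\xi$ with its $s$th bit flipped. Either $o_j=\xi_s$ or $o_j=\xi'_s$, so the true run is the reference run for $\hat\omega$ with coins $\xi$ or $\xi'$. Therefore
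$$\mathbb I\{E_j\}\le J(\hat\omega,\xi)+J(\hat\omega,\xi').$$
Flipping a bit preserves the law of $\xi$, so both terms have mean $\mathbb E\,J(\omega,\xi)$. Thus $\mathbb P(E_j)\le2\,\mathbb E\,J(\omega,\xi)$, and (7) proves the inequality.

*Delayed models.* With a delay of at least $7k$, no pad or secret bit is revealed before its first use, so the change of variables in Lemma 8 is still triangular. The interval $C_j\cup Z_j\cup C_{j+1}$ has $7k$ rounds. Every model revealed before its last target is therefore determined before link $j$ begins to act, and is a function of the variables that we fixed. Both steps apply unchanged. ∎

### 4.3 Bounding the Information about the Key

Lemma 9 supplies a switching cost. To exploit it we use the multi-scale random walk of Dekel et al. (2014). The next lemma is their argument in the form that we need.

For $j\in[n]$, let $j^-$ be $j$ minus the largest power of two that divides $j$. Let $L=\lfloor\log n\rfloor+1$ and $\sigma=1/(32L)$. Set $W_0=0$, and let the increments $W_j-W_{j^-}$ be independent $N(0,\sigma^2)$ variables. Each $W_j$ is a sum of at most $L$ increments, so
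$$\mathbb P\big(\max_j|W_j|>1/8\big)\le2ne^{-8L}\le1/16 .\tag{8}$$

**Lemma 10.** *Let $\Delta>0$, and let $\chi$ be uniform on a set of $K$ arms and independent of $W$. For $j=1,\dots,n$, a randomized player picks an arm $V_j$ and then sees $Y_j=W_j-\Delta\,\mathbb I\{V_j=\chi\}$. Let $S=|\{j<n:V_j\ne V_{j+1}\}|$. For every $S_0\ge1$,*
$$\mathbb P\big(S\le S_0\ \text{ and }\ |\{j:V_j=\chi\}|>n/4\big)\le\frac4K+\frac\Delta\sigma\sqrt{\frac{LS_0}{K}} .$$

*Proof.* Fix the player's random seed, and make it stop switching after $\lfloor S_0\rfloor$ switches. This leaves runs with $S\le S_0$ unchanged. It suffices to bound the probability that the modified player picks $\chi$ more than $n/4$ times.

Let $Q_\chi$ be the law of the observations given $\chi$, and let $Q_0$ be their law when $\Delta=0$. Set $Y_0=0$ and let $V_0$ be a dummy arm. Under $Q_\chi$, given the past, $Y_j-Y_{j^-}$ is normal with variance $\sigma^2$ and mean $\Delta(\mathbb I\{V_{j^-}=\chi\}-\mathbb I\{V_j=\chi\})$. The chain rule gives
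$$\mathrm{KL}(Q_0\|Q_\chi)=\frac{\Delta^2}{2\sigma^2}\,\mathbb E_{Q_0}\big|\{j:\text{exactly one of }V_{j^-},V_j\text{ is }\chi\}\big| .$$

For each $j$ counted here, some $s\in(j^-,j]$ has exactly one of $V_{s-1},V_s$ equal to $\chi$. A given $s$ lies in at most $L$ of the intervals $(j^-,j]$, one for each possible length. Over all arms $\chi$, there are at most $2S_0+1\le3S_0$ such pairs $(s,\chi)$. The average divergence is therefore at most $3\Delta^2LS_0/(2\sigma^2K)$.

By the inequalities of Pinsker and Jensen, the average total variation distance between $Q_0$ and $Q_\chi$ is at most $(\Delta/\sigma)\sqrt{LS_0/K}$. Under $Q_0$ the play is independent of $\chi$, and fewer than four arms can be picked more than $n/4$ times. ∎

### 4.4 Proofs of the Lower Bounds

*Proof of Theorem 5.* Let $n=\lfloor T/|\mathcal X|\rfloor\ge1$ and $H=2^{18}L^5n$. Let $k$ be the least integer $k\ge6$ with $\gamma^{-(3+\kappa)k}\ge H$. Since $\gamma^{-\kappa}\ge2$ and $L\le n$, and by the minimality of $k$,
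$$k\le19+6\log n\le25\log T,\qquad\gamma^k\ge\gamma^6H^{-1/(3+\kappa)}\ge\frac{\gamma^6}{64L^{5/3}}\,n^{-1/(3+\kappa)} .\tag{9}$$

*The locks.* Draw $\chi$ uniformly from $\mathcal A^k$, so that $K=|\mathcal A|^k\ge64$, and draw $W$ as above. Let $\Delta=\gamma^k/8$, and let $\phi(u)$ be $1/2+u$ clipped to $[1/4,3/4]$. The lock of link $j$ shows the labels $1,\dots,k$ in the zone and label 1 in the other free rounds. Its key is $\chi$, and
$$p_0=\phi(W_j),\qquad p_1=\phi(W_j)-\gamma^{-k}\big(\phi(W_j)-\phi(W_j-\Delta)\big)\in[1/8,3/4].$$

Let $V_j\in\mathcal A^k$ list the learner's actions in $Z_j$ if $F_j$ occurs, and its actions in the main rounds of $C_j$ otherwise. By (3), the outcome of a lock has mean $\phi(Y_j)$, where $Y_j=W_j-\Delta\mathbb I\{V_j=\chi\}$. For $\pi_\chi$ the mean is $\phi(W_j-\Delta)$. Apply (6) and Lemma 9 conditionally on $(\chi,W)$. Averaging over the adversary's choices gives
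$$\mathbb E\,R(A,\pi_\chi)\ge\mathbb E\sum_{j=1}^n\Big(\lambda\,\mathbb I\{E_j\}+\mathbb I\{F_j,\,V_j\ne\chi\}\big(\phi(W_j)-\phi(W_j-\Delta)\big)\Big),\tag{10}$$
where $R$ is the regret in one audited game. Every term of the sum is nonnegative.

*Reduction to Lemma 10.* By Lemma 8, $(\chi,W)$ affects the learner's observations only through the outcomes of locks. These can be generated from the $Y_j$ and independent randomness. So $V_1,\dots,V_n$ is the play of a player as in Lemma 10. If links $j$ and $j+1$ are both consistent, then $V_j=V_{j+1}$. Hence $S\le2\sum_j\mathbb I\{E_j\}$.

Take
$$S_0=\frac{\sigma^2K}{256\,\Delta^2L}=\frac{\gamma^{-(2+\kappa)k}}{2^{12}L^3}.$$
The numerator on the right is at least $H^{2/3}$ and at least $\gamma^kH$, so $S_0\ge\max\{1,n\gamma^k\}$. The bound of Lemma 10 is then at most $1/8$.

With probability at least $1/2$, at least half of the links run locks. Together with (8), this shows that the following all hold with probability at least $1/2-1/16-1/8>1/4$:

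- at least $n/2$ links run locks;
- $\phi(W_j)-\phi(W_j-\Delta)=\Delta$ for every $j$;
- either $S>S_0$, or $V_j=\chi$ for at most $n/4$ links.

Thus (10) yields
$$\mathbb E\,R(A,\pi_\chi)\ge\frac14\min\Big\{\frac{\lambda S_0}{2},\frac{\Delta n}{4}\Big\}\ge\frac{\lambda n\gamma^k}{8}.\tag{11}$$

*Using all the states.* By (9), $8k\le|\mathcal X|$. Play $\lfloor|\mathcal X|/(8k)\rfloor\ge|\mathcal X|/(16k)$ independent copies of the game, one after another, each with its own $k$ labels. A copy lasts $4kn+3k\le8kn$ rounds, so all copies fit into $T$ rounds.

Transitions into a new copy, and all transitions after the last copy, ignore the state and the action. Any leftover state has loss 0 and the same outgoing transitions as some fixed state of the construction. The other transitions read only the component $z$ of the current state, so they are defined on all of $\mathcal X$ and satisfy A1.

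Let $\pi$ play the key of each copy on that copy's labels. Inequality (11) applies to each copy, conditionally on the earlier ones. Using (9), $T/(2|\mathcal X|)\le n\le T/|\mathcal X|$ and $\lambda=\gamma^4/(3072k^2)$, we obtain
$$\mathbb E\,R_T(A,\pi)\ge\frac{|\mathcal X|}{16k}\cdot\frac{\lambda n\gamma^k}{8}\ge\frac{c'\gamma^{10}}{k^3L^{5/3}}\;T\,(|\mathcal X|/T)^{1/(3+\kappa)}$$
for an absolute constant $c'>0$. Both $k$ and $L$ are $O(\log T)$. Some realization of the adversary's choices attains at least this average. ∎

*Proof of Theorem 6.* We may decrease $\gamma$ to a power of $1/2$, since the resulting models still satisfy the original assumption. Let $\Phi$ be a 3-CNF formula with at most $k$ variables and at most $k$ clauses, where $k\ge3$. Identify labels with variables and actions with truth values.

The lock of each link is built from a fresh, uniformly random clause. It shows the three variables of the clause in the first three rounds of the zone, and label 1 in all other free rounds. Its key consists of the three values that falsify the literals. We set $p_0=0$ and $p_1=1$.

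For $T\ge16k$, use $n=\lfloor T/(4k)\rfloor-1\ge T/(8k)$ links. Let $\Lambda=y_1+(T-1-n)/2+nv$, which is a known number.

Suppose that an assignment $\chi$ satisfies $\Phi$. Then $\pi_\chi$ never plays the key of a lock. By (6) and Lemma 9, its expected loss is $\Lambda$. The learner's expected loss is therefore at most $\Lambda+\mathrm{poly}(k)\,T^{1-\delta}$.

Suppose instead that $\Phi$ is unsatisfiable. The actions in the main rounds of $C_j$ form an assignment. Given $F_j$, Lemma 8 shows that this assignment is independent of the clause of link $j$, because the labels shown so far do not depend on that clause. Neither does any model revealed so far. So the assignment falsifies the clause with conditional probability at least $1/k$. When it does, either link $j$ is inconsistent or the learner plays the key. By (3), Lemma 9 and $\lambda\le\gamma^3$,
$$\mathbb E\,o_j-v\ge\lambda\,\mathbb P(E_j)+\gamma^3\,\mathbb P(F_j\text{ and the key is played})\ge\frac{\lambda}{2k}.$$
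The learner's expected loss is therefore at least $\Lambda+\lambda T/(16k^2)=\Lambda+\Omega(T/k^4)$. Lemma 9 permits the stated delay, since $|\mathcal X|=8k\ge7k$.

For a large enough $T=\mathrm{poly}(k)$, the two cases differ by $\Omega(T/k^4)$. The game can be simulated in expected polynomial time, since $\mu$ is sampled by applying $\Gamma$ a geometric number of times. The total loss lies in $[0,T]$, so $O(k^8)$ simulations decide the satisfiability of $\Phi$ with bounded error.

A polynomial-time learner thus gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. A learner running in time $2^{o(|\mathcal X|)}\mathrm{poly}(T)$ decides 3-SAT in randomized time subexponential in the number of variables and clauses. By the sparsification lemma (Impagliazzo et al., 2001), 3-SAT then has a randomized algorithm that is subexponential in the number of variables alone. ∎

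## 5 States That Ignore the Actions

In a fork test, the label shown to the learner reacts to its earlier action. We finish by showing that losses with geometrically fading memory, without such reactions, give a strictly easier problem.

Suppose that the states $x_1,\dots,x_T$ are fixed in advance and shown one at a time. In round $t$ the learner pays and sees $f_t(a_1,\dots,a_t)\in[0,1]$. Assume that $f_t$ differs by at most $\gamma^w$ on any two sequences whose last $w$ actions agree. A deterministic policy $\pi$ pays $f_t(\pi)=f_t(\pi(x_1),\dots,\pi(x_t))$.

**Theorem 11.** *Let $\Pi$ be a class of deterministic policies, let $\max\{1,\ln|\Pi|\}\le d\le T$, and let $p=\max\{3,2+\kappa\}$. In this game there is a learner with regret $O\big(T(d/T)^{1/p}\log T\big)$ against $\Pi$. The implied constant depends only on $\tau$ and $|\mathcal A|$.*

The learner forgets its past actions at many scales, in the spirit of the slowly moving algorithm of Koren et al. (2017).

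*Proof.* Let $\epsilon=(d/T)^{1/p}$, $J=\max\{1,\lceil\log(1/\epsilon)\rceil\}$ and $B=2^J$. We run exponential weights over blocks of $B$ rounds. Fix a block with weights $q$, condition on the past, and number its rounds $0,\dots,B-1$.

The *level* of round $t>0$ is the exponent of 2 in $t$, and round 0 has level $J$. Let $w_j=\lceil(J-j)\tau\ln2\rceil$, so that $\gamma^{w_j}\le2^{j-J}$ and $|\mathcal A|^{w_j}\le|\mathcal A|\,2^{(J-j)\kappa}$. Define memory lengths by
$$w(0)=0,\qquad w(t)=\min\{w(t-1)+1,\;w_{\mathrm{level}(t)}\}.$$
In round $t$, draw a policy from $q$ conditioned on agreeing with the learner's last $w(t)$ actions, and play its action.

Let $V_t$ be the last $w(t)+1$ actions after round $t$, and let $v_t(\pi)$ be the actions of $\pi$ in those rounds. By induction, $V_t$ has the law of $v_t(\pi)$ for $\pi\sim q$. Define
$$\hat f_t(\pi)=\frac{\mathbb I\{V_t=v_t(\pi)\}}{\mathbb P(V_t=v_t(\pi))}\times(\text{the loss paid in round }t),$$
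and give $\sum_t\hat f_t$ to exponential weights at the end of the block. Then $\langle q,\hat f_t\rangle$ is the loss paid, and $\mathbb E\hat f_t(\pi)\le f_t(\pi)+\gamma^{w(t)}$.

Since $w(t)=\min_{u\le t}(w_{\mathrm{level}(u)}+t-u)$, the total bias in the block is at most
$$\sum_t\gamma^{w(t)}\le\frac1{1-\gamma}\sum_u\gamma^{w_{\mathrm{level}(u)}}\le\frac{1+J/2}{1-\gamma}.$$

For the second moment, let $s<u\le t$, and let $M$ be the last $w(u)$ actions before round $u$. The variables $V_s,M,V_t$ form a Markov chain. For each $\alpha$ in the support of $M$, we have $\mathbb P(V_t=\cdot\mid M=\alpha)\le\mathbb P(V_t=\cdot)/\mathbb P(M=\alpha)$. Hence
$$\mathbb E\langle q,\hat f_s\hat f_t\rangle\le\sum_\pi q(\pi)\sum_\alpha\frac{\mathbb P(M=\alpha\mid V_s=v_s(\pi))}{\mathbb P(M=\alpha)}=\sum_\alpha1\le|\mathcal A|^{w(u)} .$$
If $2^j\le t-s<2^{j+1}$, we can choose $u$ of level at least $j$, so that $w(u)\le w_j$. Also, $\mathbb E\langle q,\hat f_t^{\,2}\rangle\le|\mathcal A|^{w_0+1}$. Therefore
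$$\mathbb E\Big\langle q,\Big(\sum_t\hat f_t\Big)^2\Big\rangle\le B|\mathcal A|^{w_0+1}+2B\sum_{j<J}2^j|\mathcal A|^{w_j}=O\big(JB^{p-1}\big).$$
With the best rate in (1), the regret is $O\big(\sqrt{dJTB^{p-2}}+JT/B+B\big)=O(\epsilon T\log T)$. ∎

## References

Y. Abbasi-Yadkori, P. L. Bartlett and Cs. Szepesvári (2013a). Online learning in Markov decision processes with adversarially chosen transition probability distributions. arXiv:1303.3055.

Y. Abbasi-Yadkori, P. L. Bartlett, V. Kanade, Y. Seldin and Cs. Szepesvári (2013b). Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NIPS*.

R. Arora, O. Dekel and A. Tewari (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.

N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

O. Dekel, J. Ding, T. Koren and Y. Peres (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

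E. Even-Dar, S. M. Kakade and Y. Mansour (2004). Experts in a Markov decision process. *NIPS*.

E. Even-Dar, S. M. Kakade and Y. Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736.

L. Fortnow, J. Rompel and M. Sipser (1994). On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2).

Y. Hu and S. Wager (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*. arXiv:2110.12343.

R. Impagliazzo, R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei and H. Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*.

T. Koren, R. Livni and Y. Mansour (2017). Multi-armed bandits with metric movement costs. *NIPS*.

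Q. Liu, Y. Wang and C. Jin (2022). Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. *ICML*.

G. Neu, A. György, Cs. Szepesvári and A. Antos (2010). Online Markov decision processes under bandit feedback. *NIPS*.

O. Schlisselberg, T. Lancewicki and Y. Mansour (2026). Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.

Y. Tian, Y. Wang, T. Yu and S. Sra (2021). Online learning in unknown Markov games. *ICML*.

Y. Wang, K. Ji, M. Shi and S. Zou (2026). Minimax optimal adversarial reinforcement learning. arXiv:2611.38536.

J. Y. Yu and S. Mannor (2009). Arbitrarily modulated Markov decision processes. *IEEE Conference on Decision and Control*.
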